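# Existence, Uniqueness and Order-Optimal Stability of Networked Self-Consuming Generative Ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly retrained on one another's outputs. Wei, Zhang and Zhang describe this process by a weighted directed graph and prove that a fixed point, if one exists, is locally stable when a comparison matrix has spectral radius below one. We strengthen this theorem in three steps. First, we give a parametrization-invariant criterion that contains theirs and holds on every graph whenever the models fit their training mixtures. Second, we remove the assumption that a fixed point exists. Let $\lambda$ be the largest synthetic-to-real ratio. If regular, possibly nonconvex model families have approximation error below a constant multiple of $1/(1+\lambda)$, then a ball of radius of order $(1+\lambda)^{-1/2}$ contains exactly one fixed point, which attracts the whole ball geometrically. The constants do not depend on the graph or on the number of models. Third, we prove global uniqueness and convergence for heterogeneous exponential families under the same threshold, and for identifiable nonconvex families with bounded likelihood ratios at small $\lambda$. Explicit networks show that the threshold and the radius are optimal up to constants, and that the limiting rate $\sqrt{\lambda/(1+\lambda)}$ is optimal.

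## 1 Introduction

A generative model that learns from its own samples forms a *self-consuming loop*, and such loops can degrade the model [2]. Real data counteracts this effect. For one model, Bertrand et al. [3] and Ferbach et al. [4] prove local stability when the synthetic-to-real ratio is small compared with the inverse of the approximation error. Wei, Zhang and Zhang [1] extend the analysis to **networks** of models with different architectures and different real data. Their main theorem certifies a fixed point as locally stable when a nonnegative matrix $\mathbf D$ satisfies $\rho(\mathbf D)<1$.

However, that theorem presupposes a fixed point, and it does not say how large the attracting neighborhood is. It also requires the parents of each model to generate data close to that model's own real data, which can fail in a stable network. Global existence and uniqueness for heterogeneous, nonconvex systems are left as future work in [1, Appx. A].

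In this paper, we relate stability to how well each model can fit the mixture on which it is trained. A poor fit may amplify perturbations, but it also decreases a divergence between the network and an explicit ideal equilibrium. Balancing these two effects gives a contraction. Related work is discussed in Appx. B, and our contributions are as follows.

- **An intrinsic local criterion.** Under weaker hypotheses than those of [1], we bound the convergence rate by a quantity that never exceeds $\rho(\mathbf D)$ (Thm. 3.3).
- **Existence, uniqueness and an explicit basin.** A condition on approximation error yields a fixed point, a basin and a non-asymptotic rate, uniformly over all graphs (Thm. 3.4).
- **Global convergence.** For two classes of heterogeneous systems, every trajectory converges to the same fixed point (Thm. 3.5).
- **Matching lower bounds.** The rate, the order of the threshold and the order of the basin radius cannot be improved (Thm. 4.1).

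## 2 Problem Formulation

We use the framework of [1]. Model $i\in\{1,\dots,K\}$ has a real-data density $p_i^{\rm data}$ and a family of positive densities $p_{i,\theta}$ on a common space $\mathcal X$. Its parameter ranges over an open set $\Omega_i\subset\mathbb R^{n_i}$. We write $\ell_i(\theta)=\log p_{i,\theta}$, $\Theta=(\theta_1,\dots,\theta_K)$ and $\|\Theta\|_\infty=\max_i\|\theta_i\|$. Unmarked norms are Euclidean or spectral.

**Data flow among models.** A row-stochastic matrix $\mathbf W=[w_{ij}]$ gives the share of model $i$'s synthetic data that comes from model $j$. The synthetic-to-real ratio of model $i$ is $\lambda_i\ge0$. Put
$$s_i=\frac{\lambda_i}{1+\lambda_i},\qquad \mathbf A=[a_{ij}]=[s_iw_{ij}],\qquad \lambda=\max_i\lambda_i,\qquad s=\frac{\lambda}{1+\lambda}.$$

**Iterative training loop.** In every round, each model maximizes the likelihood of its training mixture:
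$$\theta_i^{t+1}\in\arg\max_\theta\ \mathbb E_{m_i(\Theta^t)}\,\ell_i(\theta),\qquad m_i(\Theta)=(1-s_i)p_i^{\rm data}+\sum_j a_{ij}\,p_{j,\theta_j}.\tag{1}$$
We denote the update by $\mathcal G$. Each theorem specifies the set over which we maximize.

**Ideal equilibrium.** Models of unlimited capacity would reproduce their mixtures and converge to the unique solution of
$$\mu_i=(1-s_i)p_i^{\rm data}+\sum_j a_{ij}\mu_j .\tag{2}$$
This is the Friedkin–Johnsen equilibrium [5] for densities. Each $\mu_i$ is a mixture of the real-data densities and does not depend on the model families.

**Conventions.** We assume that each $\ell_i$ is $C^2$ in $\theta$. The integrals $\int p_{i,\theta}$, $\mathbb E_{p_i^{\rm data}}\ell_i(\theta)$ and $\mathbb E_{p_{j,\vartheta}}\ell_i(\theta)$ that occur below are assumed to be finite and $C^2$, with derivatives taken under the integral sign. Define
$$H_{i,m}(\theta)=-\mathbb E_m\nabla^2\ell_i(\theta),\qquad F_i(\theta)=H_{i,p_{i,\theta}}(\theta)=\mathbb E_{p_{i,\theta}}[\nabla\ell_i(\theta)\nabla\ell_i(\theta)^\top].$$
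The Hellinger distance is $h(m,q)=\|\sqrt m-\sqrt q\|_{L^2}$. The sub-Gaussian constant $\|f\|_q$ is the least $\sigma\ge0$ such that $\log\mathbb E_qe^{t(f-\mathbb E_qf)}\le\sigma^2t^2/2$ for all real $t$. By Hoeffding's lemma, it is at most half the length of the range of $f$.

**Objectives.** We ask when (1) has a fixed point, which initializations converge to it, and how fast. Sec. 3 gives sufficient conditions, and Sec. 4 examines their optimality.

## 3 Convergence & Stability Analysis

### 3.1 Fixed Points and Technical Assumptions

At a fixed point $\bar\Theta$, put $\bar m_i=m_i(\bar\Theta)$, $H_i=H_{i,\bar m_i}(\bar\theta_i)$, $F_i=F_i(\bar\theta_i)$ and
$$\Sigma_i=\mathbb E_{\bar m_i}[\nabla\ell_i(\bar\theta_i)\nabla\ell_i(\bar\theta_i)^\top],\qquad B_{ij}=\mathbb E_{p_{j,\bar\theta_j}}[\nabla\ell_i(\bar\theta_i)\nabla\ell_j(\bar\theta_j)^\top].$$

We first recall the hypotheses of [1]. For $\theta$ near $\bar\theta_i$, they require that $H_{i,p_i^{\rm data}}(\theta)\succeq\alpha_iI$ and that $m\mapsto H_{i,m}(\theta)$ be $L_i$-Lipschitz in the Wasserstein distance $W_1$. They also require
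$$\alpha_i>L_i\varepsilon_i,\qquad\text{where }\ \varepsilon_i=\max_{j:w_{ij}>0}W_1(p_{j,\bar\theta_j},p_i^{\rm data}).\tag{3}$$
With $M_i=\max_{j:w_{ij}>0}\|B_{ij}\|$, the comparison matrix has entries
$$D_{ij}=\frac{\lambda_iw_{ij}M_i}{\alpha_i+\lambda_i(\alpha_i-L_i\varepsilon_i)}.$$
The main theorem of [1] states that $\rho(\mathbf D)<1$ implies local asymptotic stability, with rate at most $\rho(\mathbf D)$. We replace $\rho(\mathbf D)$ by a quantity that compares sensitivity and curvature along the same directions.

**Definition 3.1 (Intrinsic gain and misfit factors).** Suppose that $H_i\succ0$ for all $i$. For unit vectors $u_i\in\mathbb C^{n_i}$, let $\mathbf N(u)$ have entries $a_{ij}|u_i^*B_{ij}u_j|/(u_i^*H_iu_i)$. Define
$$\rho_*=\max_u\rho(\mathbf N(u)),\qquad \kappa_i=\max_{u_i}\frac{(u_i^*\Sigma_iu_i)(u_i^*F_iu_i)}{(u_i^*H_iu_i)^2}.$$

If model $i$ reproduces its training mixture, then $H_i=\Sigma_i=F_i$ and $\kappa_i=1$.

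Our existence results use the following assumption, which does not mention a fixed point. The origin of each parameter space is placed at a model that approximates $\mu_i$.

**Assumption 3.2 (Regularity and approximation).** There are $L\ge1$ and $\varepsilon\ge0$ such that, for every $i$, the ball $U_i=\{\|\theta\|\le1/(16L)\}$ lies in $\Omega_i$ and $\frac12I\preceq F_i(\theta)\preceq2I$ on $U_i$. Moreover, one of the following alternatives holds simultaneously for all $i$, all $\theta,\vartheta\in U_i$ and all real unit vectors $u$.

- **(KL)** $\ \|u^\top\nabla\ell_i(\theta)\|^2_{p_{i,\theta}}\le L$, $\ \|u^\top\nabla^2\ell_i(\vartheta)u\|_{p_{i,\theta}}\le L$ and $\ \|\log(\mu_i/p_{i,0})\|_{p_{i,\theta}}\le\varepsilon$.
- **(Hel)** $\ |u^\top\nabla\ell_i(\theta)|^2\le L$ and $|u^\top\nabla^2\ell_i(\theta)u|\le L$ on $\mathcal X$, and $\ 2h(\mu_i,p_{i,0})\le\varepsilon$.

We write $d(m,q)=\sqrt{2\,\mathrm{KL}(m\|q)}$ under (KL), and $d(m,q)=2h(m,q)$ under (Hel).

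The bound on $F_i$ is a normalization. If $F_i(0)$ is nonsingular, it holds for large enough $L$ after a linear change of coordinates. The last condition in (KL) holds if $|\log(\mu_i/p_{i,0})|\le\varepsilon$. The last condition in (Hel) holds if the excess log-loss $\mathrm{KL}(\mu_i\|p_{i,0})$ is at most $\varepsilon^2/4$. The real-data distributions may be arbitrarily far from one another.

### 3.2 Convergence of Networked Models

**Theorem 3.3 (Intrinsic local stability).** *Let $\bar\Theta$ be a fixed point with $H_i\succ0$ for all $i$. Let $\mathcal G$ be the $C^1$ branch of local maximizers through $\bar\Theta$, and let $\mathbf J$ be its Jacobian there.*

*(a) We have $\rho(\mathbf J)\le\rho_*$. If $\rho_*<1$, then $\bar\Theta$ is locally asymptotically stable, and nearby trajectories satisfy $\limsup_t\|\Theta^t-\bar\Theta\|^{1/t}\le\rho_*$. The value $\rho_*$ is invariant under smooth reparametrization of each model.*

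*(b) The hypotheses of [1] imply $H_i\succ0$ and $\rho_*\le\rho(\mathbf D)$.*

*(c) If the $\Sigma_i$ are finite, then $\rho_*^2\le\rho(\mathrm{diag}(\kappa_1,\dots,\kappa_K)\mathbf A)$.*

The proof is in Appx. C.1. Parts (a) and (b) contain the theorem of [1]. By (c), a network whose models fit their mixtures converges locally at rate at most $\sqrt{\rho(\mathbf A)}\le\sqrt s<1$, whatever the graph. Thm. 4.1(a) gives such networks for which (3) fails in every parametrization.

We now state our main result. As in the local analyses of [1, 3], the maximization is restricted to a neighborhood.

**Theorem 3.4 (Existence, uniqueness and basin of attraction).** *Let Assumption 3.2 hold, and maximize over $U_i$ in (1). Suppose that $\gamma>0$ satisfies*
$$L\varepsilon\le\gamma\le\frac{10^{-4}}{1+\lambda}.\tag{4}$$
*Then the ball $\mathcal B_\gamma=\{\|\Theta\|_\infty\le\sqrt\gamma/(3L)\}$ contains exactly one fixed point $\bar\Theta$. Every $\Theta^0\in\mathcal B_\gamma$ has a unique trajectory, and*
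$$\|\Theta^t-\bar\Theta\|_\infty\le3\,(s+210\gamma)^{t/2}\,\|\Theta^0-\bar\Theta\|_\infty\qquad\text{for all }t\ge0.$$
*The point $\bar\Theta$ does not depend on $\gamma$. It satisfies $d(p_{i,\bar\theta_i},\mu_i)^2\le40(1+\lambda)\varepsilon^2$ for every $i$, and the asymptotic rate is at most $\sqrt{s+210L\varepsilon}$.*

The proof is in Appx. C.2. Note that $s+210\gamma\le1-0.97/(1+\lambda)$. The theorem applies whenever $(1+\lambda)L\varepsilon\le10^{-4}$. Thus an approximation error proportional to the real-data fraction is tolerated on every graph, without any further condition on the cross-model sensitivities $B_{ij}$.

**From local to global convergence.** The next result places no restriction on the maximization or on the initialization.

**Theorem 3.5 (Global convergence).** *Let Assumption 3.2 hold with (KL), let $(1+\lambda)L\varepsilon\le10^{-4}$, and maximize over all of $\Omega_i$ in (1). Suppose that one of the following holds.*

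*(i) For every $i$, the set $\Omega_i$ is convex, $p_{i,\theta}\propto p_{i,0}\exp(\theta^\top T_i)$ for some statistic $T_i$, and $\|\log(\mu_i/p_{i,0})\|_{p_{i,\theta}}\le\varepsilon$ for all $\theta\in\Omega_i$.*

*(ii) For every $i$, we have $p_{i,\theta}\le\Gamma p_{i,0}$ for all $\theta\in\Omega_i$, and $h(p_{i,\theta},p_{i,0})\ge1/(96L)$ for $\theta\notin U_i$. In addition, $\lambda\le1/(7+4\log\Gamma)$.*

*Then the point $\bar\Theta$ of Thm. 3.4 is the only fixed point. It is asymptotically stable, and every sequence satisfying (1) converges to it with*
$$\limsup_{t\to\infty}\|\Theta^t-\bar\Theta\|^{1/t}\le\sqrt{s+210L\varepsilon}.$$

The proof is in Appx. C.3. In (i), the models may have different statistics, dimensions and base measures. Case (ii) requires no global concavity.

## 4 Sharpness Analysis

A *ring* is the network with $w_{i,i-1}=1$, with indices taken modulo $K$, and $\lambda_i=\lambda$ for all $i$.

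**Theorem 4.1 (Lower bounds).**

*(a) **Rate.** For every $\lambda>0$ and $K\ge3$, there is a ring on a finite space that satisfies (KL) and (Hel) with $\varepsilon=0$ and has $\rho(\mathbf J)=\sqrt s\cos(\pi/K)$ at $\bar\Theta=0$. For the discrete metric on $\mathcal X$, condition (3) fails in every smooth parametrization.*

*(b) **Threshold.** For every $\lambda>0$, there is a ring that satisfies (KL) with $L=2$ and $\varepsilon=1/(1+\lambda)$, has exactly one fixed point, and has no other convergent trajectory.*

*(c) **Threshold for exponential families.** For all large $\lambda$, there is a ring that satisfies (KL), (Hel) and condition (i) of Thm. 3.5 with $L=16$ and $\varepsilon=6/(1+\lambda)$, and has a fixed point with $\rho(\mathbf J)>1$.*

*(d) **Basin.** For all large $\lambda$, there is a ring that satisfies (KL) and (Hel) with $L=16$ and $\varepsilon=0$, and has a second fixed point with $0<\|\Theta\|_\infty\le4/\sqrt{1+\lambda}$.*

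The proof is in Appx. C.4. Part (a) shows that the square roots in our rates are necessary, although models of unlimited capacity converge at rate at most $s$. Parts (b) and (c) show that the condition $(1+\lambda)L\varepsilon\le10^{-4}$ can be improved only in its constant. By (b), that constant cannot be raised to $2$ for any $\lambda>0$. By (d), the largest ball in Thm. 3.4 has the optimal order in $\lambda$, and the restriction on $\lambda$ in Thm. 3.5(ii) cannot simply be dropped.

## 5 Conclusion

For regular model families, the approximation error that every network tolerates has the order of the real-data fraction $1/(1+\lambda)$. Below this level, an equilibrium exists and attracts an explicit ball. For exponential families with a small log-density error, it attracts every trajectory. Above this level, a single directed cycle can prevent convergence.

## Appendix A. Limitations and Future Directions

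Like [1], we study exact population updates. Thm. 3.3 contains the theorem of [1], whereas Thms. 3.4 and 3.5 draw stronger conclusions from a different set of assumptions. In particular, $\varepsilon$ measures how well $\mu_i$ can be approximated and is not the Wasserstein gap $\varepsilon_i$. Assumption 3.2 excludes singular Fisher information, and $L$ may grow with the size of a model.

Our lower bounds concern the worst case over graphs and families, so a particular network may tolerate larger errors. We have not optimized the numerical constants, and we do not claim that the bound on $\lambda$ in Thm. 3.5(ii) is optimal.

## Appendix B. Related Work

### B.1 Single-Model Loops

Bertrand et al. [3] analyze the Jacobian of the retraining map through the implicit function theorem. Ferbach et al. [4, Thm. 2.2] obtain local convergence when, in the notation of (3), $L_1\varepsilon_1<\alpha_1$ and $\lambda<\alpha_1/(2L_1\varepsilon_1)$. Hardt [6] treats language models of unlimited capacity, for which the recursion is affine. Thm. 3.4 gives a threshold of the same form as [4] on arbitrary networks, and Thm. 4.1 shows that networks require it.

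### B.2 Multi-Model Ecosystems

The closest work is [1], from which we take the model, the block Jacobian and the idea of comparing it with a nonnegative matrix. Zhang, Wei and Zhang [7] prove existence and convergence for two curated models under strong convexity and a contraction condition. Mahrous and Di Pietro [8] obtain a unique equilibrium in multi-agent performative prediction from contraction in a weighted norm. Here, contraction is derived from approximation error and the mixture structure of (1). Wu, Zhou and Su [9] characterize the graphs on which sampling error accumulates when the models share a target, which is a complementary question.

### B.3 Techniques

The factors $\kappa_i$ are built from the matrices in the sandwich formula for misspecified likelihoods [10]. We use the three-point identity for information projections [11], standard change-of-measure bounds [12], and a population form of the Hellinger basic inequality for maximum likelihood [13]. Contraction in a state-dependent norm is an established method [14], and almost-nonexpansive estimates for nonconvex projections appear in [15]. Our main step is the norm (14), in which the decrease of divergence compensates for the amplification caused by misfit.

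## Appendix C. Proofs

### C.1 Proof of Theorem 3.3

**Lemma C.1 (Propagation of perturbations).** *Let $\theta_i'$ be a stationary point of $\mathbb E_{m_i(\Theta)}\ell_i$ with $H_i:=H_{i,m_i(\Theta)}(\theta_i')\succ0$. Define*
$$\Sigma_i=\mathbb E_{m_i(\Theta)}[\nabla\ell_i(\theta_i')\nabla\ell_i(\theta_i')^\top],\qquad B_{ij}=\mathbb E_{p_{j,\theta_j}}[\nabla\ell_i(\theta_i')\nabla\ell_j(\theta_j)^\top].$$
*Then $\theta_i'$ extends to a $C^1$ branch of local maximizers, whose derivative sends $z=(z_j)_j$ to*
$$z_i'=H_i^{-1}\sum_ja_{ij}B_{ij}z_j.\tag{5}$$
*If $\Sigma_i$ is finite, then for all complex vectors $u,z_j$,*
$$\sum_ja_{ij}|u^*B_{ij}z_j|\le(u^*\Sigma_iu)^{1/2}\Big(\sum_ja_{ij}\,z_j^*F_j(\theta_j)z_j\Big)^{1/2}.\tag{6}$$

*Proof.* The implicit function theorem, applied to $\mathbb E_{m_i(\Theta)}\nabla\ell_i(\theta_i')=0$, gives (5). By Cauchy–Schwarz, the square of the left side of (6) is at most
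$$\Big(\sum_ja_{ij}\mathbb E_{p_{j,\theta_j}}|u^*\nabla\ell_i(\theta_i')|^2\Big)\Big(\sum_ja_{ij}\,z_j^*F_j(\theta_j)z_j\Big).$$
The first factor is at most $u^*\Sigma_iu$, because $\sum_ja_{ij}p_{j,\theta_j}\le m_i(\Theta)$. ∎

*Proof of Theorem 3.3.* We use a standard fact [16, §8.3]: if $\mathbf M$ is a nonnegative matrix and $\mathbf My\ge cy$ for a nonzero vector $y\ge0$, then $\rho(\mathbf M)\ge c$.

(a) Let $\mathbf Jz=\zeta z$ with $z\ne0$. Write $z_i=y_iu_i$ with $y_i\ge0$ and $\|u_i\|=1$. Multiplying (5) by $u_i^*H_i$ gives $|\zeta|y\le\mathbf N(u)y$, so $|\zeta|\le\rho_*$.

If $\rho(\mathbf J)<c<1$, then some operator norm of $\mathbf J$ is less than $c$. Hence $\mathcal G$ is a $c$-contraction of a small ball about $\bar\Theta$ in the corresponding vector norm. This gives stability and the rate.

A reparametrization with derivatives $P_i$ replaces $B_{ij}$ by $P_i^\top B_{ij}P_j$. By stationarity, it replaces $H_i$ by $P_i^\top H_iP_i$. Rescaling the vectors $P_iu_i$ to unit length changes $\mathbf N$ by a diagonal similarity, so $\rho_*$ is unchanged.

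(b) For each parent $j$, we have $H_{i,p_{j,\bar\theta_j}}(\bar\theta_i)\succeq(\alpha_i-L_i\varepsilon_i)I$. Therefore
$$(1+\lambda_i)H_i\succeq\big(\alpha_i+\lambda_i(\alpha_i-L_i\varepsilon_i)\big)I\succ0.$$
It follows that $\mathbf N(u)\le\mathbf D$ entrywise for every $u$.

(c) Fix $u$. Let $\mathbf N(u)y=\varrho y$, where $\varrho=\rho(\mathbf N(u))$ and $y\ge0$ is nonzero. Put $e_i=y_i^2\,u_i^*F_iu_i$. By (6),
$$\varrho\,y_i\,u_i^*H_iu_i\le(u_i^*\Sigma_iu_i)^{1/2}(\mathbf Ae)_i^{1/2}.$$
If $e=0$, then $\varrho=0$. Otherwise, squaring and multiplying by $u_i^*F_iu_i/(u_i^*H_iu_i)^2$ gives $\varrho^2e\le\mathrm{diag}(\kappa)\mathbf Ae$, and the standard fact applies. ∎

### C.2 Proof of Theorem 3.4

The next two lemmas concern one model under Assumption 3.2, so we drop the index $i$. We use the Donsker–Varadhan inequality [12, Ch. 4],
$$\mathbb E_mf\le\mathrm{KL}(m\|q)+\log\mathbb E_qe^f.\tag{7}$$
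Applying it to $t(f-\mathbb E_qf)$ and optimizing over $t$ gives
$$|\mathbb E_mf-\mathbb E_qf|\le\|f\|_q\sqrt{2\,\mathrm{KL}(m\|q)}.\tag{8}$$

**Lemma C.2 (Change of measure).** *Let $\theta,\vartheta\in U$, let $m$ be a density, and put $r=d(m,p_\theta)$.*

*(a) If $r<\infty$, then $\|H_m(\vartheta)-H_{p_\theta}(\vartheta)\|\le Lr$.*

*(b) If $r\le1$, then $\mathbb E_m[\nabla\ell(\theta)\nabla\ell(\theta)^\top]\preceq F(\theta)+4Lr\,I$.*

*(c) If one of $d(m,\mu)$ and $d(m,p_0)$ is finite, then $|d(m,\mu)-d(m,p_0)|\le2\varepsilon$.*

*(d) We have $\frac12\|\theta\|\le d(p_\theta,p_0)\le2\|\theta\|$.*

*Proof under (Hel).* Parts (a) and (b) follow from $\int|m-p_\theta|\le2h(m,p_\theta)=r$. Part (c) is the triangle inequality.

For (d), the map $\theta\mapsto2\sqrt{p_\theta}$ has first derivative $\sqrt{p_\theta}\,\nabla\ell$ and second derivative $\sqrt{p_\theta}\,(\nabla^2\ell+\frac12\nabla\ell\nabla\ell^\top)$. Taylor's formula and Minkowski's inequality give
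$$2\sqrt{p_\theta}-2\sqrt{p_0}=\sqrt{p_\theta}\,\theta^\top\nabla\ell(\theta)+R,\qquad\|R\|_{L^2}\le\tfrac34L\|\theta\|^2\le\tfrac3{64}\|\theta\|.\tag{9}$$
The main term has squared norm $\theta^\top F(\theta)\theta$. Hence $0.66\|\theta\|\le d(p_\theta,p_0)\le2\|\theta\|$.

*Proof under (KL).* Part (a) follows from (8).

For (b), we may assume $r>0$. Let $f=u^\top\nabla\ell(\theta)$ for a unit vector $u$, and let $Y=f^2/(4L)$. Averaging the bound $\mathbb E_{p_\theta}e^{tf}\le e^{Lt^2/2}$ over $t\sim\mathcal N(0,1/(2L))$ gives $\mathbb E_{p_\theta}e^Y\le\sqrt2$. Since $e^{rY}\le1+rY+r^2(e^Y-1)$, we get
$$\log\mathbb E_{p_\theta}e^{rY}\le r\,\mathbb E_{p_\theta}Y+r^2/2.$$
Now (7) gives $\mathbb E_mY\le\mathbb E_{p_\theta}Y+r$, which is (b).

For (c), let $g=\log(\mu/p_0)$. Since $g$ is sub-Gaussian under $p_0$, the function $e^{|g|}$ is integrable under both $p_0$ and $\mu$. By (7), finiteness of either divergence implies that $g$ is $m$-integrable, so both divergences are finite. From $\mathbb E_{p_0}e^g=1$ we obtain $-\varepsilon^2/2\le\mathbb E_{p_0}g\le0$. With $d_0=d(m,p_0)$, inequality (8) gives
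$$d_0^2-2\varepsilon d_0\ \le\ d(m,\mu)^2=d_0^2-2\,\mathbb E_mg\ \le\ (d_0+\varepsilon)^2.$$
This implies (c).

For (d), let $M$ be the maximum of $d(p_\vartheta,p_0)$ over the segment $[0,\theta]$. It is finite by continuity. For $\vartheta$ on this segment, expand $\mathbb E_{p_\vartheta}\ell$ about its stationary point $\vartheta$. This gives
$$d(p_\vartheta,p_0)^2=\vartheta^\top H_{p_\vartheta}(\vartheta')\vartheta\qquad\text{for some }\vartheta'\in[0,\vartheta].$$
Two applications of (a) with base density $p_0$ show that $\|H_{p_\vartheta}(\vartheta')-F(\vartheta')\|\le2LM$. Thus
$$M^2\le(2+2LM)\|\theta\|^2\le2\|\theta\|^2+M\|\theta\|/8,$$
and so $M\le2\|\theta\|$. It follows that $2LM\le\frac14$, which gives $d(p_\theta,p_0)^2\ge\frac14\|\theta\|^2$. ∎

**Lemma C.3 (One retraining step).** *Let $m$ be a training mixture or the real-data density, and suppose that $d_0:=d(m,p_0)<1/(96L)$. Then $H_m\succeq\frac14I$ on $U$, and the maximizer $\theta$ of $\mathbb E_m\ell$ over $U$ is unique and interior. With $q=p_\theta$ and $r=d(m,q)$, we have $\|\theta\|\le2d_0$, $r\le1.1\,d_0$ and*
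$$d(q,\mu)^2+\tfrac12r^2\le d(m,\mu)^2+\tfrac8{15}\big(2\varepsilon+\tfrac32L\|\theta\|^2\big)^2.$$

*Proof.* By Lemma C.2(a) and (d), every $\vartheta\in U$ satisfies
$$\|H_m(\vartheta)-F(\vartheta)\|\le L\big(d_0+d(p_\vartheta,p_0)\big)\le\tfrac14.$$
This gives strong concavity and uniqueness. Since $rE\le\frac{15}{32}r^2+\frac8{15}E^2$ for every real $E$, the last claim of the lemma will follow from
$$d(q,\mu)^2+\tfrac{31}{32}r^2\le d(m,\mu)^2+r\big(2\varepsilon+\tfrac32L\|\theta\|^2\big).\tag{10}$$

*Case (KL).* Strong concavity gives
$$d_0^2-r^2=2\,\mathbb E_m[\ell(\theta)-\ell(0)]\ge\tfrac14\|\theta\|^2.$$
Hence $r\le d_0$ and $\|\theta\|\le2d_0$, so $\theta$ is interior. Let $\Phi(\vartheta)=(\mathbb E_m-\mathbb E_q)\ell(\vartheta)$ and $g=\log(\mu/p_0)$. Expanding the logarithms gives
$$d(m,\mu)^2=r^2+d(q,\mu)^2+2\big(\Phi(\theta)-\Phi(0)\big)-2(\mathbb E_m-\mathbb E_q)g.\tag{11}$$
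We have $\nabla\Phi(\theta)=0$, and $\|\nabla^2\Phi\|\le Lr$ on $U$ by Lemma C.2(a). Therefore $2|\Phi(\theta)-\Phi(0)|\le Lr\|\theta\|^2$. By (8), the last term of (11) has absolute value at most $2\varepsilon r$. This proves (10).

*Case (Hel).* For a density $p$, let $\xi_p=2\sqrt m-2\sqrt p$, so that $m-p=\xi_p\sqrt p+\xi_p^2/4$. Taking $p=p_0$ gives
$$\|\mathbb E_m\nabla\ell(0)\|\le\sqrt2\,d_0+\sqrt L\,d_0^2/4\le1.5\,d_0.$$
By strong concavity, $\|\theta\|\le6d_0<1/(16L)$. So $\theta$ is interior, and $\int(m-q)\nabla\ell(\theta)=0$. Taking $p=q$ now gives
$$\big|\langle\xi_q,\sqrt q\,\theta^\top\nabla\ell(\theta)\rangle\big|\le\tfrac14\sqrt L\,\|\theta\|\,r^2\le r^2/64.$$
For any density $\nu$, we have $d(m,\nu)^2=r^2+d(q,\nu)^2+2\langle\xi_q,2\sqrt q-2\sqrt\nu\rangle$. Splitting the inner product at $2\sqrt{p_0}$ and using (9), we obtain
$$d(q,\nu)^2+\tfrac{31}{32}r^2\le d(m,\nu)^2+r\big(2d(\nu,p_0)+\tfrac32L\|\theta\|^2\big).$$
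The choice $\nu=\mu$ gives (10). For $\nu=p_0$, the last term is at most
$$\tfrac3{16}\,r\,d(q,p_0)\le\tfrac3{32}\big(r^2+d(q,p_0)^2\big).$$
Hence $r^2+d(q,p_0)^2\le\frac87d_0^2$. This gives $r\le1.1\,d_0$. By the bound following (9), it also gives $\|\theta\|\le1.1\,d_0/0.66\le2d_0$. ∎

*Proof of Theorem 3.4.* Put $v=\gamma/L^2$. By (4),
$$L\sqrt v\le0.01,\qquad\varepsilon\le Lv\le0.01\sqrt v,\qquad\gamma\le10^{-4}(1-s).$$
Define $V_i(\Theta)=d(p_{i,\theta_i},\mu_i)^2$ and
$$\mathcal S=\Big\{\Theta\in\prod_iU_i:\ \max_iV_i(\Theta)\le v\Big\}.$$
The ball $\mathcal B_\gamma$ has radius $\sqrt v/3$, so $\mathcal B_\gamma\subset\mathcal S$ by Lemma C.2(c) and (d).

*Step 1: The set $\mathcal S$ is invariant.* Under either alternative, $d^2$ is jointly convex. Comparing (1) with (2) gives
$$d(m_i(\Theta),\mu_i)^2\le\sum_ja_{ij}V_j(\Theta).\tag{12}$$
For $\Theta\in\mathcal S$, Lemma C.2(c) then gives $d(m_i(\Theta),p_{i,0})\le1.02\sqrt v<1/(96L)$, so Lemma C.3 applies. Let primes denote values at $\Theta'=\mathcal G(\Theta)$, and let $r_i=d(m_i(\Theta),p_{i,\theta_i'})$. We obtain $\|\theta_i'\|^2\le4.2\,v$ and $Lr_i\le0.012$. Since $\frac8{15}(8.3\,Lv)^2\le40\gamma v$, we also obtain
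$$V_i'+\tfrac12r_i^2\le\sum_ja_{ij}V_j+40\gamma v.\tag{13}$$
Thus $V_i'\le(s+40\gamma)v\le v$. The maximizers are interior and the objectives are strongly concave, so $\mathcal G$ is $C^1$ near $\mathcal S$ by Lemma C.1.

*Step 2: Amplification in the Fisher norm.* Let $z'=\nabla\mathcal G(\Theta)z$, and put
$$e_j=z_j^\top F_j(\theta_j)z_j,\qquad e_i'=z_i'^\top F_i(\theta_i')z_i'.$$
By Lemma C.2(a) and (b), and since $I\preceq2F_i(\theta_i')$, the matrices of Lemma C.1 satisfy
$$H_i\succeq(1-2Lr_i)F_i(\theta_i'),\qquad\Sigma_i\preceq(1+8Lr_i)F_i(\theta_i').$$
Multiply (5) by $z_i'^\top H_i$ and apply (6). Using $Lr_i\le0.012$, we get
$$e_i'\le\frac{1+8Lr_i}{(1-2Lr_i)^2}\sum_ja_{ij}e_j\le(1+13Lr_i)\sum_ja_{ij}e_j.$$
This alone does not give a contraction, because our bound on $Lr_i$ has order $\sqrt\gamma$, which can be much larger than $1-s$.

*Step 3: Contraction in a weighted norm.* On $\mathcal S$, define
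$$\omega_i(\Theta)=2v-V_i(\Theta)\in[v,2v],\qquad|z|_\Theta^2=\max_i\frac{z_i^\top F_i(\theta_i)z_i}{\omega_i(\Theta)}.\tag{14}$$
By (13),
$$\sum_ja_{ij}\omega_j\le2sv-V_i'-\tfrac12r_i^2+40\gamma v\le b_i\,\omega_i',\qquad\text{where }\ b_i=s+40\gamma-\frac{r_i^2}{4v}\le1.$$
Step 2 therefore gives $e_i'/\omega_i'\le(1+13Lr_i)\,b_i\,|z|_\Theta^2$. Moreover,
$$(1+13Lr_i)b_i\le s+40\gamma+13Lr_i-\frac{r_i^2}{4v}\le s+40\gamma+169L^2v\le s+210\gamma.$$
Hence $|z'|_{\Theta'}^2\le(s+210\gamma)|z|_\Theta^2$. We iterate this inequality and use
$$\frac{\|z\|_\infty^2}{4v}\le|z|_\Theta^2\le\frac{2\|z\|_\infty^2}{v}.$$
On $\mathcal S$, the derivative of $\mathcal G^t$ then has operator norm at most $\sqrt8\,(s+210\gamma)^{t/2}$ with respect to $\|\cdot\|_\infty$. Since $\mathcal B_\gamma$ is convex, $\mathcal G^t$ is $3(s+210\gamma)^{t/2}$-Lipschitz on $\mathcal B_\gamma$.

*Step 4: The fixed point.* Iterating (13) gives
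$$\max_iV_i(\Theta^t)\le s^tv+40(1+\lambda)\gamma v\le(s^t+0.004)\,v.\tag{15}$$
So there is a $t_0$, independent of $\Theta^0\in\mathcal B_\gamma$, such that $\sqrt{V_i(\Theta^t)}\le0.07\sqrt v$ for all $t\ge t_0$. By Lemma C.2(c) and (d), $\|\Theta^t\|_\infty\le0.18\sqrt v$ for these $t$. Thus $\mathcal G^t$ maps $\mathcal B_\gamma$ into its interior for every $t\ge t_0$.

Choose $t\ge t_0$ such that $\mathcal G^t$ is a contraction of $\mathcal B_\gamma$, and let $\bar\Theta$ be its unique fixed point there. The point $\mathcal G(\bar\Theta)=\mathcal G^{t+1}(\bar\Theta)$ lies in $\mathcal B_\gamma$ and is also fixed by $\mathcal G^t$. Hence $\mathcal G(\bar\Theta)=\bar\Theta$. Step 3 gives uniqueness and the convergence bound.

The balls $\mathcal B_\gamma$ are nested, so $\bar\Theta$ does not depend on $\gamma$. It is interior to each ball, so every trajectory converging to it enters each ball. Letting $\gamma$ decrease to $L\varepsilon$ gives the asymptotic rate. Finally, (15) gives $V_i(\bar\Theta)\le40(1+\lambda)\gamma^2/L^2$, and the same limit gives the stated error bound. ∎

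### C.3 Proof of Theorem 3.5

Take $\gamma=10^{-4}/(1+\lambda)$ and $v=\gamma/L^2$. By our conventions and Lemma C.2(c), $V_i$ is finite for every parameter value. Inequality (12) holds for every $\Theta$.

*Step 1: Local maximizers are global.* We claim that, if $d(m,p_{i,0})<1/(96L)$, then the maximizer in Lemma C.3 is the unique maximizer over $\Omega_i$. In case (i), this follows from concavity on $\Omega_i$ and strong concavity on $U_i$.

In case (ii), let $q$ be any member of the family with $\mathbb E_m\log(q/p_{i,0})\ge0$. Applying (7) to $\frac12\log(q/p_{i,0})$ gives
$$0\le\mathrm{KL}(m\|p_{i,0})+\log\big(1-\tfrac12h(q,p_{i,0})^2\big).$$
Therefore, whatever the size of $d(m,p_{i,0})$,
$$h(q,p_{i,0})\le d(m,p_{i,0}).\tag{16}$$
When the right side is less than $1/(96L)$, the parameter of $q$ must lie in $U_i$. This proves the claim.

The restricted and unrestricted dynamics consequently agree on $\mathcal S$. For an arbitrary trajectory, put
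$$\Delta_t=\max_id(m_i(\Theta^t),p_{i,0})<\infty.$$
If $\Delta_t\le\sqrt v/6$, then $\Theta^{t+1}\in\mathcal B_\gamma$ by Lemma C.3. By Thm. 3.4, it now suffices to prove that $\limsup_t\Delta_t<\sqrt v/6$.

*Step 2: Case (i).* Let $m=m_i(\Theta^t)$, $q=p_{i,\theta_i^{t+1}}$ and $r=d(m,q)\le\Delta_t$. Stationarity gives $\mathbb E_mT_i=\mathbb E_qT_i$, so the function $\Phi$ in (11) is constant. By (8), (11) and (12),
$$V_i(\Theta^{t+1})\le d(m,\mu_i)^2-r^2+2\varepsilon r\le s\max_jV_j(\Theta^t)+\varepsilon^2.$$
Hence $\limsup_t\max_iV_i(\Theta^t)\le(1+\lambda)\varepsilon^2\le10^{-4}v$. By (12) and Lemma C.2(c), $\limsup_t\Delta_t\le0.03\sqrt v$.

*Step 3: Case (ii).* We use the following inequality from [17]: if $q\le\Gamma p$, then
$$\mathrm{KL}(q\|p)\le(2+\log\Gamma)\,h(q,p)^2.$$
Let $C=\sqrt{4+2\log\Gamma}$. By (16), $d(p_{i,\theta_i^{t+1}},p_{i,0})\le C\Delta_t$. The bound on $\lambda$ is equivalent to $sC^2\le\frac12$. Now (12) and Lemma C.2(c) give
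$$\Delta_{t+1}\le\sqrt s\,(C\Delta_t+2\varepsilon)+2\varepsilon\le\Delta_t/\sqrt2+3\varepsilon.$$
Thus $\limsup_t\Delta_t\le11\varepsilon\le0.11\sqrt v$. ∎

### C.4 Proof of Theorem 4.1

*(a) Rate.* Let $\mathcal X=\mathbb Z_K\times\{\pm1\}$, and let $p_i^{\rm data}$ be uniform on $\{i\}\times\{\pm1\}$. For $0\le n<K$, the density $\mu_i$ gives mass
$$c_n=\frac{(1-s)s^n}{1-s^K}$$
to $\{i-n\}\times\{\pm1\}$, split equally between the two points. Put $y_n=\sqrt{2/K}\sin(\pi n/K)$, and define
$$T_i(i-n,\sigma)=\frac{\sigma y_n}{\sqrt{c_n}},\qquad Z_i(k,\sigma)=\sigma\mathbf 1\{k=i\},\qquad p_{i,\theta}\propto\mu_i\exp(\theta T_i+\theta^2Z_i).$$
Then $0$ is a fixed point, with $H_i=F_i=\sum_ny_n^2=1$. Since $\mathcal X$ is finite, both alternatives of Assumption 3.2 hold with $\varepsilon=0$ and large $L$.

Using $y_0=y_K=0$ and $y_{n-1}+y_{n+1}=2\cos(\pi/K)\,y_n$, we find
$$B_{i,i-1}=\sum_{n=1}^{K-1}\sqrt{c_{n-1}/c_n}\;y_ny_{n-1}=s^{-1/2}\cos(\pi/K).$$
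By (5), $\mathbf J$ equals $\sqrt s\cos(\pi/K)$ times a permutation matrix.

In any smooth parametrization, the second derivative of $\ell_i$ at the fixed point has the form $a^2(2Z_i-1)+bT_i$ with $a\ne0$. The function $T_i$ vanishes at the points $(i,\pm1)$. Averaging over these two points gives $\alpha_i\le a^2$, and comparing them gives $L_i\ge4a^2$. Since $\varepsilon_i=1-c_{K-1}\ge\frac12$, condition (3) fails.

*(b) Threshold.* Choose an even $K$ with $\cos(\pi/K)>s$, and let $\varepsilon=1-s$. Let all real data be $\mathcal N(0,I_3)$, so that $\mu_i=\mathcal N(0,I_3)$. For $\theta\in\mathbb R$, let $p_{i,\theta}=\mathcal N(c_i(\theta),I_3)$, where
$$c_i(\theta)=\Big(\theta\cos\frac{i\pi}K,\ \ \theta\sin\frac{i\pi}K,\ \ (-1)^i\big(\varepsilon-\tfrac12\theta^2\big)\Big).$$
Then $F_i(\theta)=1+\theta^2$. The three quantities in (KL) equal $1+\theta^2$, $1$ and $\varepsilon$, so (KL) holds with $L=2$.

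Model $i$ minimizes $\|c_i(\theta)-s\,c_{i-1}(\vartheta)\|^2$. Here $\vartheta=\theta_{i-1}$ for $i\ge2$, and $\vartheta=-\theta_K$ for $i=1$, because $c_K(\theta)=c_0(-\theta)$. The first-order condition is
$$\theta\big(s^2+\tfrac12\theta^2+\tfrac s2\vartheta^2\big)=s\,\vartheta\cos(\pi/K).$$
The left side is strictly increasing in $\theta$. The unique solution $f(\vartheta)$ is smooth, has the same sign as $\vartheta$, and satisfies $f'(0)=\cos(\pi/K)/s>1$.

Signs are preserved along $K-1$ edges and reversed along one, so $0$ is the only fixed point. By continuity, a convergent trajectory must converge to $0$. But $\mathcal G$ maps nonzero points to nonzero points, and $\|\mathcal G(\Theta)\|_\infty>\|\Theta\|_\infty$ for all small $\Theta\ne0$. Hence no nonzero trajectory converges.

For the remaining two parts, let $\mathcal X=\mathbb R/2\pi\mathbb Z$ and let all real data be uniform, so that each $\mu_j$ is uniform. Put
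$$\eta=1-s,\qquad K=\lceil2\pi/\sqrt\eta\,\rceil,\qquad\phi=2\pi/K.$$
Asymptotic statements refer to $\lambda\to\infty$, so $\phi^2\sim\eta$.

*(c) Exponential families.* For $\theta\in\mathbb R^2$ and $y=x-j\phi$, let
$$p_{j,\theta}(x)\propto\exp\big(\sqrt2\,\theta^{(1)}\cos y+\sqrt2\,\theta^{(2)}\sin2y-\varepsilon\cos2y\big),\qquad\varepsilon=6\eta.$$
The statistic has norm at most $2$ and has identity covariance under the uniform law. Take $L=16$. For large $\lambda$, the densities with $\theta\in U_j$ are within a factor $2$ of uniform. This gives the Fisher bounds, and the derivative bounds in (KL) and (Hel) follow. The function $\log(\mu_j/p_{j,0})$ has range of length $2\varepsilon$, and $2h(\mu_j,p_{j,0})\sim\varepsilon/\sqrt2$. So all the stated hypotheses hold.

Give every model the parameter $(0,b/\sqrt2)$. Under the parent of model $j$, the variable $Y=x-(j-1)\phi$ has density proportional to $\exp(b\sin2Y-\varepsilon\cos2Y)$. This density is $\pi$-periodic, so odd harmonics of $Y$ have mean zero. By symmetry,
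$$(\mathbb E\sin2Y,\ \mathbb E\cos2Y)=\chi\cdot(b,-\varepsilon),$$
where $\chi\to\frac12$ as $(b,\varepsilon)\to0$. Since $y=Y-\phi$, the moment equations for a fixed point reduce to $b=s(b\cos2\phi+\varepsilon\sin2\phi)$. We therefore obtain a fixed point with
$$b=\frac{\varepsilon s\sin2\phi}{1-s\cos2\phi}\sim4\phi.$$

Covariances between odd and even harmonics vanish. By (5), the vector that perturbs every $\theta_j^{(1)}$ equally is an eigenvector of $\mathbf J$. Its eigenvalue is
$$s\,\frac{\mathbb E[\cos(Y-\phi)\cos Y]}{\mathbb E\cos^2Y}=s\Big(\cos\phi+\frac{b\chi\sin\phi}{1-\varepsilon\chi}\Big)=1-\eta-\frac\eta2+2\eta+o(\eta).$$
This exceeds $1$ for large $\lambda$.

*(d) Basin.* Identify $\mathbb R^2$ with $\mathbb C$, and let
$$c_j(\theta)=e^{\mathrm ij\phi}(e^{\mathrm i\theta}-1),\qquad p_{j,\theta}(x)\propto\exp\big(\sqrt2\,\langle c_j(\theta),e^{\mathrm ix}\rangle\big).$$
Here $p_{j,0}=\mu_j$, so $0$ is a fixed point. Take $L=16$. On $U_j$, the densities are within a factor $2$ of uniform, $|\ell_j'|\le2\sqrt2$ and $|\ell_j''|\le2\sqrt2+2$. Thus (KL) and (Hel) hold with $\varepsilon=0$.

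By symmetry, $\mathbb E_{p_{j,\theta}}e^{\mathrm ix}=\tau(\theta)c_j(\theta)$ for a real number $\tau(\theta)$ that does not depend on $j$. A common parameter $\theta$ is therefore stationary for every model if
$$0=\langle c_j'(\theta),\,s\,c_{j-1}(\theta)-c_j(\theta)\rangle=2\sin(\theta/2)\big[s\cos(\phi+\theta/2)-\cos(\theta/2)\big].$$
This equation has the nonzero solution
$$\theta=-2\arctan\frac{1-s\cos\phi}{s\sin\phi}\sim-3\sqrt\eta.$$
At this point, $d(m_j,p_{j,0})\le2|\theta|\to0$ by (12) and Lemma C.2(d). For large $\lambda$, Lemma C.3 shows that the stationary point is the maximizer over $U_j$. This gives the second fixed point.

Finally, let $\Omega_j$ be an open interval slightly larger than $U_j$. The likelihood ratios are bounded on $\Omega_j$. By Lemma C.2(d) under (Hel) and continuity, $h(p_{j,\theta},p_{j,0})\ge1/(96L)$ on $\Omega_j\setminus U_j$. Step 1 of Appx. C.3 then shows that both fixed points persist under maximization over $\Omega_j$. This system satisfies every hypothesis of Thm. 3.5(ii) except the bound on $\lambda$. ∎
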